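# The Complexity of Fitting a Linear System to Noisy Data

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the computation of the least squares estimate over linear systems of order $k$, given an arbitrary record of $n$ inputs and noisy outputs. We give a deterministic algorithm that returns a system of order at most $k$ whose squared error is within $\epsilon$ of the global minimum. Its running time is $\exp(O(\log^3(nG/\epsilon)))$ for every $k$, where $G$ bounds the norm of the first $n$ impulse response coefficients. Nothing is assumed about excitation, noise, stability or the initial state. The same method fits sums of $k$ exponentials and solves optimal $H_2$ and $H_\infty$ model reduction in quasi-polynomial time. Conversely, under the exponential time hypothesis, the least squares and $H_2$ problems require time $\exp(\log^{2-o(1)}(n/\epsilon))$.

## 1 Introduction

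Suppose that an input $u$ is applied to an unknown system and a noisy output $y$ is observed for $n$ steps. The empirical estimator for linear systems of order $k$ returns the system of that order whose output is closest to $y$. Bartlett and Kulkarni [1] showed that, whatever the input, this estimator smooths the output at a rate governed by $k$. They did not consider how to compute it. It is the output error estimator of system identification [2], and its criterion is not convex.

We show that the computational complexity of this estimator is quasi-polynomial. The algorithm rests on three facts. First, any sequence of order $k$ is close to a sum of $k$ exponentials in which no term is more than polynomially large. Second, a decaying sequence is close to having order $k$ if and only if it satisfies certain quadratic inequalities, together with nonlinear conditions that involve one frequency at a time. Third, in these inequalities the influence of the low frequencies on the high frequencies ranges over a set with a quasi-polynomial covering number. We can therefore search through the frequencies in order, keeping only a cover of the partial solutions. For the lower bound, we encode satisfiability in the choice of which lightly damped modes to keep. Thus, under the exponential time hypothesis, fitting to inverse polynomial accuracy is neither NP-hard nor possible in polynomial time.

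The problem has been studied in identification, model reduction and learning theory. The usual iterative methods find stationary points (see [2, 3, 4]). Global methods enumerate the critical points algebraically [5, 6] or use hierarchies of relaxations [7]. To our knowledge, none has a running time guarantee that is subexponential in $k$. Efficient learning algorithms either make assumptions on the system and use random inputs [8, 9], or return predictions that need not come from a system of order $k$ [10, 11]. Hankel norm approximation [12] preserves the order, but is optimal for a different criterion. In contrast, we allow arbitrary data, never increase the order, and approach the optimal error itself.

Several of our tools are borrowed. Describing poles by an all-pass function is classical in rational approximation (see [13]), and Lemma 5 is a form of Kung's realization method [14]. Improving conditioning by a small perturbation is in the spirit of [15], although the statement and proof here are different. Lemma 9 is the multipole expansion [16], as used in fast Toeplitz solvers [17]. Pruning a dynamic program to a cover goes back to [18], and is used for quantum spin chains in [19]. Splitting a formula into blocks of square root size is a standard source of quasi-polynomial lower bounds (see [20]).

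## 2 Fitting Problems

Sequences are real unless stated otherwise and are indexed from $0$. We write $\|\cdot\|$ for the unnormalized Euclidean norm and for the induced matrix norm.

**Definition 1** *A finite or infinite sequence $h$ has* order $k$ *if $h_t=c^TA^tb$ for a real square matrix $A$ of size at most $k$ and real vectors $b,c$. It is* stable *if $A$ can be chosen with spectral radius less than one. A pair $(h,w)$ has order $k$ if $h_t=c^TA^tb$ and $w_t=c^TA^tx$ with the same $A$ and $c$.*

Here $h$ is the impulse response of a system and $w$ is its response to the initial state $x$. The output on input $u$ is

$$f_t=\sum_{s=0}^t h_{t-s}u_s+w_t,\qquad 0\le t<n. \tag{1}$$

**Definition 2** *Let $u,y\in[-1,1]^n$, $G\ge1$ and $0<\epsilon<1$. Let $F_{k,G}$ be the set of outputs (1) of pairs $(h,w)$ of length $n$ and order $k$ with $\|h\|\le G$. An* $\epsilon$-empirical estimate *is a system $(A,b,c,x)$ of this kind whose output satisfies*

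$$\|f-y\|^2\le\inf_{g\in F_{k,G}}\|g-y\|^2+\epsilon .$$

If $y=m+e$ for a target $m$ and noise $e$, such an estimate satisfies

$$\|f-m\|^2\le\|g-m\|^2+2\langle f-g,e\rangle+\epsilon\qquad\text{for all }g\in F_{k,G}.$$

Apart from $\epsilon$, this is the inequality on which the analysis in [1] is based. When $u=0$ the bound $G$ plays no role, and we have the unconstrained problem of fitting a linear recurrence, or a sum of $k$ exponentials.

For the second problem we identify a sequence $g$ with $g(z)=\sum_tg_tz^t$. Its $H_2$ norm is $\|g\|$, and its $H_\infty$ norm is $\sup_{|z|<1}|g(z)|$.

**Definition 3** *Let $g\in[-1,1]^n$ and $p\in\{2,\infty\}$. An* $\epsilon$-optimal reduced model *is a function $r(z)=d+zh(z)$, with $d$ real and $h$ stable of order $k$, for which $\|g-r\|_{H_p}$ is within $\epsilon$ of its infimum over all such functions.*

An infinite impulse response with $|g_t|\le e^{-t/T}$ can be truncated to $n=O(T\log(T/\epsilon))$ terms, so this definition also covers exponentially stable systems of any order.

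The data are rational, and we omit the time needed to read them. Implied constants do not depend on the data, and the size parameters $K,L,N$ below are assumed to exceed a sufficiently large constant.

## 3 Conditions for Low Order

A bounded sum of exponentials can have arbitrarily large terms that nearly cancel. Our first theorem shows that such cancellation can be removed without adding terms.

**Theorem 4** *Suppose that $(h,w)$ has length $n$ and order $k\ge1$, that $\sum_t|h_t|\le1$ and $\sum_t|w_t|\le1$, and that $0<\delta\le1/8$. Then there are complex triples $(\zeta_j,\alpha_j,\beta_j)$, $j=1,\ldots,k$, closed under conjugation, such that for all $t<n$ and all $j$,*

$$\Big|h_t-\sum_i\alpha_i\zeta_i^t\Big|\le4\delta,\qquad \Big|w_t-\sum_i\beta_i\zeta_i^t\Big|\le4\delta,\qquad |\alpha_j\zeta_j^t|,\ |\beta_j\zeta_j^t|\le\frac{64k}{\delta}.$$

The proof uses Koebe's quarter theorem [21]: if $\zeta$ is holomorphic and injective on the disc of radius $\varrho$ about $s$, its image contains the disc of radius $\varrho|\zeta'(s)|/4$ about $\zeta(s)$.

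**Proof:** After an arbitrarily small perturbation, we may assume that $A$ has $k$ distinct eigenvalues, none of them an $n$th root of unity. Consider the transform $v\mapsto\sum_{t<n}v_tz^{-t-1}$, evaluated at the $n$th roots of unity. By the inversion formula, $|v_t|$ is at most the largest modulus of the transform. The sequence $\lambda^t$ has transform $(1-\lambda^n)/(z-\lambda)$. Hence the transforms of $h$ and $w$ are $p_1/q$ and $p_2/q$, where $q$ is the characteristic polynomial of $A$ and $p_1,p_2$ are real polynomials of degree less than $k$. Both transforms have modulus at most one.

Let $q_s=q-s_1p_1-s_2p_2$. For complex $s$ with $|s_1|,|s_2|\le2\delta$, this monic polynomial does not vanish at any $n$th root of unity. Its discriminant is a polynomial in $s$ of degree at most $2k$, and is nonzero at $s=0$.

Set $\varrho=\delta/(16k)$. Call $s\in[0,\delta]^2$ bad if the discriminant can be made zero by changing one coordinate by a complex number of modulus less than $\varrho$. For almost every value of the other coordinate, the discriminant has at most $2k$ zeros. So the bad set has area at most $2\cdot4k\varrho\delta<\delta^2$. Fix an $s$ that is not bad.

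At the roots of unity, $p_i/q_s$ differs from $p_i/q$ by at most $2\delta/(1-2\delta)<4\delta$. Write

$$\frac{p_i(z)}{q_s(z)}=\sum_{j=1}^k\frac{r_{ij}}{z-\zeta_j},\qquad r_{ij}=\frac{p_i(\zeta_j)}{q_s'(\zeta_j)}=\frac{\partial\zeta_j}{\partial s_i}.$$

As $s_i$ varies in the complex disc of radius $\varrho$, the roots remain simple, so $\zeta_j$ is holomorphic there. If it takes a value $\zeta$ twice, then $p_i(\zeta)=0$ and $\zeta$ is a root for every $s_i$. In that case $\zeta_j$ is constant and $r_{ij}=0$. Otherwise $\zeta_j$ is injective and omits the $n$th roots of unity, and Koebe's theorem gives

$$\left|\frac{r_{ij}}{z-\zeta_j}\right|\le\frac4\varrho\qquad\text{whenever }z^n=1.$$

Inverting the transform gives the result, with $\alpha_j=r_{1j}/(1-\zeta_j^n)$ and $\beta_j=r_{2j}/(1-\zeta_j^n)$. ∎

The next lemma constructs a system from a subspace that nearly contains all shifts of a sequence. We extend $v\in\mathbb R^N$ by zeros and write $(Sv)_t=v_{t+1}$.

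**Lemma 5** *Let $V\subseteq\mathbb R^N$ be a subspace of dimension at most $k$, with orthogonal projection $P$. Let $A$ be the restriction of $PS$ to $V$, and let $c=P(1,0,\ldots,0)^T$. Suppose that $\|v\|\le N$ and $\mathrm{dist}(S^tv,V)\le N^{-5}$ for all $t$. Then*

$$|c^TA^tPv-v_t|\le N^{-4}\qquad\text{for all }t\ge0.$$

*For $\rho=1-N^{-3}$, the stable sequence $c^T(\rho A)^tPv$ is within $2N^{-1/2}$ of $v$ in $l_1$ norm.*

**Proof:** The errors $d_t=\|A^tPv-S^tv\|$ satisfy $d_0\le N^{-5}$ and $d_{t+1}\le d_t+\mathrm{dist}(S^{t+1}v,V)$. Since $S^tv=0$ for $t\ge N$, we have $d_t\le N^{-4}$. Taking the first coordinate proves the first claim. Since $\|A\|\le1$, the damped sequence is stable. Its $l_1$ error is at most

$$\frac{N^{-4}}{1-\rho}+(1-\rho)\sum_{t<N}t|v_t|\le N^{-1}+N^{-1/2}.\qquad∎$$

We now express the order constraint in the frequency domain. Let $M=2N^2$, and call the solutions of $z^M=-1$ *nodes*. They are $z_j=e^{\pi i(2j-1)/M}$, for $1\le j\le M/2$, and their conjugates. A sequence $v\in\mathbb R^M$ is determined by the values $v(z_j)$, which can be arbitrary complex numbers. Also, $\|v\|^2$ is the average of $|v(z)|^2$ over the nodes.

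Let $\Pi_l$ set all but the first $l$ entries of a sequence to zero, and write $\Pi=\Pi_N$. Let $\theta\star v$ be the sequence with node values $\overline{\theta(z)}v(z)$. If $\theta$ and $v$ are supported on the first $N$ entries, then

$$\Pi(\theta\star v)=\sum_{s<N}\theta_sS^sv. \tag{2}$$

**Definition 6** *A triple $(\theta,h,w)$ of sequences in $\mathbb R^M$ is* admissible *if $|\theta(z)|=1$ and $|h(z)|,|w(z)|\le N$ at every node. Define*

$$\Omega=\sum_{v\in\{\theta,h,w\}}\|(I-\Pi)v\|^2+\|\Pi(\theta\star h)\|^2+\|\Pi(\theta\star w)\|^2,\qquad \Delta=\frac M{2\pi}\sum_{t<M}\theta_t^2\sin\frac{2\pi t}M .$$

*An admissible triple* passes the test for order $k$ *if $\Omega\le N^{-16}$ and $\Delta\le k+1/4$.*

The test says that $\theta$ is nearly a causal all-pass filter that annihilates $h$ and $w$ and has average delay at most about $k$.

**Theorem 7** *Suppose that $k\le K$ and $N=K^4$.*

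1. *Let $(h,w)$ be an infinite pair of order $k$ whose matrix has spectral radius at most $e^{-1/K}$, and suppose that $|h_t|,|w_t|\le Ke^{-t/K}$. Then there is an admissible triple $(\theta,\tilde h,\tilde w)$ with $\Omega\le e^{-\sqrt N}$ and $\Delta\le k+e^{-\sqrt N}$, in which $\tilde h,\tilde w$ are within $e^{-\sqrt N}$ of $h,w$ in $l_1$ norm.*

2. *If $(\theta,h,w)$ passes the test for order $k$, one singular value decomposition gives a subspace $V$ for which Lemma 5 applies to both $\Pi h$ and $\Pi w$.*

**Proof: 1.** Let $B(z)=\det(zI-A)/\det(I-zA)=\sum_tB_tz^t$. Since $A$ is real, $|B|=1$ on the unit circle. Therefore

$$\sum_ttB_t^2=\frac1{2\pi i}\oint\frac{B'(z)}{B(z)}\,dz\le k.$$

By the Cayley–Hamilton theorem, $\sum_sB_sh_{t+s}=c^TA^tB(A)b=0$, and likewise for $w$.

On the circle $|z|=e^{1/(2K)}$, each factor $(z-\lambda)/(1-\lambda z)$ of $B$ has modulus at most $12K$. Hence $|B_t|\le(12K)^Ke^{-t/(2K)}$. It follows that the tails of $B,h,w$ from index $N$ onwards have $l_1$ norm at most $\exp(-N^{3/4}/4)$.

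Let $\theta,\tilde h,\tilde w$ have the node values of $B(z),h(z),w(z)$. This triple is admissible. It is obtained by reducing the three series modulo $z^M+1$, so each member differs from the corresponding truncated series by at most the $l_1$ norm of the tail. The claims follow from (2) and $\sin x\le x$.

**2.** Let $T=\sum_{s<N}\theta_sS^s$, acting on $\mathbb R^N$. The map $v\mapsto\theta\star v$ is orthogonal. Replacing $\theta$ by $\Pi\theta$ changes it in norm by at most $\sqrt M N^{-8}\le2N^{-7}$. Since $\|h\|,\|w\|\le N$, equation (2) gives

$$\|T\|\le1+2N^{-7},\qquad \|T\Pi h\|,\ \|T\Pi w\|\le3N^{-6}.$$

For $t<N$, the weight $(M/2\pi)\sin(2\pi t/M)$ is within $2/N$ of $t$. Since $\|\theta\|=1$, the Frobenius norm of $T$ satisfies

$$\|T\|_F^2=\sum_{t<N}(N-t)\theta_t^2\ge N-\Delta-\frac2N-(N+M)N^{-16}\ge N-k-\frac13 .$$

Let $\sigma$ be the $(k+1)$st smallest singular value of $T$. The bound on $\|T\|$ gives

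$$\|T\|_F^2\le(k+1)\sigma^2+N-k-1+\tfrac16,$$

and so $\sigma^2\ge1/(2N)$.

Let $V$ be spanned by the right singular vectors of the $k$ smallest singular values. Then $\mathrm{dist}(v,V)\le\|Tv\|/\sigma$ for every $v$. Since $T$ commutes with the contraction $S$,

$$\mathrm{dist}(S^t\Pi h,V)\le3\sqrt{2N}\,N^{-6}\le N^{-5}/2,$$

and the same holds for $w$. ∎

## 4 Fitting in Quasi-Polynomial Time

**Theorem 8** *There is a deterministic algorithm that, for all $u,y,k,G$ and $\epsilon$, computes an $\epsilon$-empirical estimate in time*

$$\exp\big(O(\log^3(2nG/\epsilon))\big).$$

*The same holds for the class of systems with zero initial state.*

The proof needs two lemmas. Let $E_j\subseteq\mathbb R^M$ be the plane of sequences that vanish at all nodes except $z_j$ and $\bar z_j$. These planes are mutually orthogonal. Let $P_j$ be the projection onto $E_1\oplus\cdots\oplus E_j$, acting componentwise on tuples of sequences.

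We call a matrix $Q$, depending on $N$, *thin* if $\|Q\|=N^{O(1)}$ and, for each constant $C$, every commutator $P_jQ-QP_j$ is within $N^{-C}$ in norm of a matrix of rank $O(\log^2N)$. The implied constant in the rank may depend on $C$. By the product rule for commutators, thinness is preserved by a bounded number of sums, products, transposes and block constructions. A quadratic function is thin if its symmetric matrix is thin and its other coefficients have size $N^{O(1)}$.

**Lemma 9** *The following operators are thin:*

1. *any operator of norm $N^{O(1)}$ that preserves every $E_j$;*
2. *multiplication of the $t$th entry by $\sin(2\pi t/M)$;*
3. *each $\Pi_l$.*

**Proof:** In the first case the commutators vanish. In the second, the operator couples only adjacent nodes, so the commutators have bounded rank.

In the basis of nodes, the off-diagonal entries of $\Pi_l$ are

$$\frac1M\sum_{t<l}(z/z')^t=\frac{z'-z^l(z')^{1-l}}{M(z'-z)} .$$

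The numerator is a matrix of rank at most two. By symmetry, it suffices to approximate the block in which $z$ belongs to the arc selected by $P_j$ and $z'$ does not.

Divide the nodes in each half of the arc into $O(\log M)$ consecutive groups, within each of which the angular distance to the outside nodes varies by a factor of at most $5/4$. Let $c$ be the member of a group nearest to the outside nodes. Then $|z-c|\le|z'-c|/2$ for $z$ in the group and $z'$ outside the arc. Truncating

$$\frac1{z'-z}=\sum_{r\ge0}\frac{(z-c)^r}{(z'-c)^{r+1}}$$

after $R$ terms gives relative error at most $2^{-R}$ in every entry. The resulting block has rank $O(R\log M)$. Take $R=O(\log N)$. Passing to the real part in the original basis at most doubles the rank. ∎

**Lemma 10** *Fix a constant $d$. For $j\le M/2$, let $X_j\subseteq E_j^d$ be a set of $N^{O(1)}$ vectors of norm $N^{O(1)}$, and let $X=X_1+\cdots+X_{M/2}$. Given a bounded number of thin quadratic functions $q_i$, we can compute in time $\exp(O(\log^3N))$ a set $Y\subseteq X$ with the following property. For every $v\in X$ there is a $v'\in Y$ with $|q_i(v)-q_i(v')|\le N^{-20}$ for all $i$.*

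**Proof:** Let $Q_i$ be the matrix of $q_i$, and let $R=N^{O(1)}$ bound the norms of elements of $X$. Set $\eta=N^{-20}/M$. For $p,p'\in X_1+\cdots+X_j$, define the pseudometric

$$d_j(p,p')=\max_i\Big(|q_i(p)-q_i(p')|+2R\|(I-P_j)Q_iP_j(p-p')\|\Big).$$

Expanding the quadratic shows that

$$|q_i(p+s)-q_i(p'+s)|\le d_j(p,p')\qquad\text{for all }s\in X_{j+1}+\cdots+X_{M/2}. \tag{3}$$

Let $Y_0=\{0\}$, and greedily choose $Y_j$ to be a maximal $\eta$-separated subset of $Y_{j-1}+X_j$ with respect to $d_j$. Return $Y=Y_{M/2}$.

Given $v\in X$, for $j=1,2,\ldots$ in turn replace the sum of its first $j$ components by a member of $Y_j$ within distance $\eta$. By (3), each replacement changes each $q_i$ by at most $\eta$. This proves the approximation property.

It remains to bound $|Y_j|$. The matrix $(I-P_j)Q_iP_j$ is a block of a commutator. We can therefore replace it by a matrix of rank $O(\log^2N)$ while changing $d_j$ by at most $\eta/2$. The members of $Y_j$ then give $\eta/2$-separated points in a ball of radius $N^{O(1)}$ in a normed space of dimension $O(\log^2N)$. Comparing volumes gives $|Y_j|\le\exp(O(\log^3N))$. The running time is polynomial in this bound. ∎

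**Proof: (of Theorem 8)** Every pair of length $n$ has order $n$, so we may assume that $1\le k\le n$. Let $L$ be the least integer that exceeds both $nG/\epsilon$ and a large constant. Set $K=L^{50}$ and $N=K^4$.

Write $J=\|f-y\|^2$. While $J\le2n$, changing each entry of $h$ and $w$ by at most $L^{-10}$ changes $J$ by $O(L^{-7})$, which is negligible compared with $\epsilon$.

The algorithm searches over two admissible triples $(\theta^\pm,h^\pm,w^\pm)$. They represent the pair

$$h_t=h^+_t+h^-_{n-1-t},\qquad w_t=w^+_t+w^-_{n-1-t},\qquad t<n. \tag{4}$$

We treat $\theta^\pm\star h^\pm$ and $\theta^\pm\star w^\pm$ as four further sequences, so that $d=10$. To form $X_j$, choose the values $\theta^\pm(z_j)$ from an $N^{-C}$-cover of the unit circle, and the values $h^\pm(z_j),w^\pm(z_j)$ from an $N^{-C}$-cover of the disc of radius $N$. The other four values are the corresponding products. Thus all nonlinear relations are enforced within the sets $X_j$.

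The six functions $\Omega^\pm,\Delta^\pm,J$ and $\|h\|^2$ are quadratic in these ten sequences. They are built from the windows $\Pi_n$ and $\Pi_N$, the sine multiplier, multiplication of node values by $u(z)$, and the reversal $v(z)\mapsto z^{n-1}v(1/z)$. The last two operators preserve each $E_j$. By Lemma 9, all six functions are thin. We take $C$ large enough that rounding node values to the covers changes each function by at most $N^{-20}$.

Compute $Y$ by Lemma 10. Retain the members for which $\|h\|\le G+L^{-15}$ and the two triples pass the tests for some orders $k^\pm\ge0$ with $k^++k^-\le k$. Among these, choose one with the least $J$.

We first show that this value of $J$ is at most the infimum plus $\epsilon/2$. Take a system in the class whose error is within $\epsilon/4$ of the infimum and is at most $\|y\|^2$. Then $\|w\|\le2\sqrt n+nG$, so $h$ and $w$ have $l_1$ norm at most $3L^2$. Apply Theorem 4 after scaling, with $\delta=L^{-20}$. This approximates every entry to within $12L^{-18}$ by a sum of $k$ exponentials, each bounded by $L^{24}$ for $t<n$.

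Assign the terms with $|\zeta_j|\le1$ to $h^+,w^+$. Assign the others to $h^-,w^-$, using

$$\alpha_j\zeta_j^t=(\alpha_j\zeta_j^{n-1})(1/\zeta_j)^{n-1-t}.$$

Both pairs are real, their orders sum to at most $k$, and they are bounded by $L^{25}$ for all $t\ge0$. Multiply their $t$th entries by $e^{-t/K}$. The pair (4) is then within $L^{-17}$ of the original in each entry, and Theorem 7(1) applies to both parts. Round the resulting triples to $X$ and take their representative in $Y$. This representative is retained, and its value of $J$ is as claimed.

Now apply Theorem 7(2) and Lemma 5 to the chosen triples. This gives systems $(A_\pm,b_\pm,c_\pm,x_\pm)$ of orders $k^\pm$ that reproduce $h^\pm,w^\pm$ to within $N^{-4}$ for $t<n$. Perturb them slightly so that their entries are rational and $A_-$ is invertible. Since

$$c_-^TA_-^{n-1-t}b_-=c_-^T(A_-^{-1})^t(A_-^{n-1}b_-),$$

and likewise for $x_-$, the matrix $A_+\oplus A_-^{-1}$ realizes the pair (4) to within $O(N^{-4})$. Finally, multiply its input vector by $1-2L^{-15}$, which ensures $\|h\|\le G$. These steps change each entry by less than $L^{-10}$, so the result is an $\epsilon$-empirical estimate. For zero initial state, fix $w^\pm=0$ throughout.

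Finite precision suffices. Distances and function values are needed only to accuracy $N^{-O(1)}$. The proof of Theorem 7(2) tolerates a singular value decomposition of any matrix within $N^{-20}$ of $T$. The matrices $A_\pm$ are contractions, so rounding errors in their powers grow only polynomially over the horizon. The final inversion and powering use exact rational arithmetic. The total time is $\exp(O(\log^3N))$. ∎

## 5 Applications to Model Reduction

The sets $X_j$ can also carry constraints on the error at each frequency. This allows us to treat the $H_\infty$ norm as well as the $H_2$ norm.

**Theorem 11** *For $p=2$ and for $p=\infty$, there is a deterministic algorithm that computes an $\epsilon$-optimal reduced model of any prescribed order in time $\exp(O(\log^3(2n/\epsilon)))$.*

**Proof:** We may assume that $k\le n$. Choose $L$ as before with $G=1$, and set $K=L^{10}$ and $N=K^4$.

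Take a model $r$ that is $\epsilon/4$-optimal and satisfies $\|g-r\|_{H_p}\le\|g\|_{H_p}\le n$. Its coefficients have modulus at most $2n$. The substitution $z\mapsto e^{-1/K}z$ increases neither norm, and changes $g$ by at most $n^2/K$. Applying it to $r$ therefore increases the error by at most $n^2/K$. The new model is $d+zh(z)$, where $(h,0)$ satisfies the hypotheses of Theorem 7(1).

Form the sets $X_j$ for a single triple, with $w=0$. For $p=2$, set $d=g_0$ and apply Lemma 10 to $\Omega$, $\Delta$ and $\|(g_1,g_2,\ldots)-\Pi h\|^2$. Minimize the last function over the members of $Y$ that pass the test for order $k$. The polynomial $d+z(\Pi h)(z)$ then has error at most the infimum plus $\epsilon/2$.

For $p=\infty$, let $d$ and $\gamma$ range over the multiples of $L^{-2}$ of modulus at most $3n$. For each choice, keep only those members of $X_j$ for which

$$|g(z_j)-d-z_jh(z_j)|\le\gamma,$$

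and apply Lemma 10 to $\Omega$ and $\Delta$. Choose the least $\gamma$ for which some member of $Y$ passes the test for order $k$. The model constructed above shows that $\gamma$ is at most the infimum plus $\epsilon/2$.

The polynomial $g(z)-d-z(\Pi h)(z)$ has degree at most $N$, and modulus at most $\gamma+2N^{-7}$ at the nodes. Every point of the circle is within $\pi/M$ of a node. By Bernstein's inequality for the derivative of a polynomial, its $H_\infty$ norm is at most

$$\frac{\gamma+2N^{-7}}{1-\pi N/M}=\gamma+O(n/N).$$

In both cases, Theorem 7(2) and Lemma 5 give a stable sequence of order $k$ within $2N^{-1/2}$ of $\Pi h$ in $l_1$ norm. This norm dominates both $H_p$ norms, which gives the result. ∎

## 6 A Lower Bound

The exponential time hypothesis (ETH) asserts that 3-SAT cannot be decided in time subexponential in the number of variables. By [22], it implies that formulas with $\ell$ clauses cannot be decided in time $2^{o(\ell)}$.

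**Theorem 12** *Assume ETH, and write $L=n/\epsilon$. No algorithm running in time*

$$\exp\left(o\left(\frac{\log^2L}{(\log\log L)^4}\right)\right)$$

*computes the optimal value to within $\epsilon$ in any of the following problems:*

1. *$H_2$ model reduction;*
2. *the problem of Definition 2 with $u=0$;*
3. *that problem with a unit impulse input, zero initial state and $G=2n$.*

The error of a given rational system can be evaluated in polynomial time. So the theorem also applies to finding an $\epsilon$-optimal system.

The proof needs two lemmas. The first encodes a formula in the energy of charges on a line. The second realizes this energy as an approximation error.

**Lemma 13** *Given a 3-SAT formula with $\ell$ clauses, there is a $K=\exp(O(\sqrt\ell\log^2\ell))$ such that we can construct, in time $K^{O(1)}$, a function on $\{0,1\}^m$ of the form*

$$Q(s)=Q_0+\sum_\alpha\phi_\alpha s_\alpha+\sum_{\alpha\in\mathcal R,\ \beta\in\mathcal C}\frac{q_\alpha q_\beta}{\tau_\beta-\tau_\alpha}\,s_\alpha s_\beta \tag{5}$$

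*whose minimum is zero if the formula is satisfiable and at least $1/K$ otherwise. Here $\mathcal R,\mathcal C$ partition $\{1,\ldots,m\}$, the coefficients are rational, and the $\tau_\alpha$ are integers for which the denominators are nonzero. The numbers $m,|Q_0|,|\phi_\alpha|,|q_\alpha|^{\pm1},|\tau_\alpha|$ are at most $K$.*

**Proof:** *A matrix problem.* At the cost of a constant factor in size, we may assume that each variable occurs at most three times and each clause has at most three distinct variables [23]. Let $r=O(\sqrt\ell)$ be an integer such that there are at most $r^2$ variables. Take a $D\times D$ array with $D=9r+7$.

Greedily assign variables to rows, at most $r$ to a row, so that variables sharing a clause have different rows. This is possible because at most $r$ rows are full and at most six others are forbidden. Next assign clauses to columns, so that two clauses with variables in a common row have different columns. At most $9r$ columns are forbidden at each step. Every occurrence of a variable in a clause now has its own cell.

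Call a binary row allowed if the cells belonging to each variable agree. Call a binary column allowed if it satisfies its clauses. The formula is satisfiable exactly when there is a binary matrix with all rows and columns allowed.

*An interpolation problem.* Let $T$ be a power of two with $\log T$ about $C\log^2D$, for a large constant $C$, and set $\xi_i=iT$ for $i\le D$. We choose integers $\eta_j\in(jT,(j+1)T)$ and primes $p_{ij}>D$ dividing $\eta_j-\xi_i$, such that $p_{i1},\ldots,p_{iD}$ are distinct for each $i$.

This can be done for one $j$ at a time. For each $i$, at most $2D$ primes are forbidden. Put $Z=(D+1)T$ and $\sigma=1-1/\log D$. By Rankin's argument, the number of positive integers up to $Z$ composed only of forbidden primes is at most

$$Z^\sigma\prod_{p\text{ forbidden}}(1-p^{-\sigma})^{-1}\le Z^\sigma\exp\Big(O\Big(\sum_{l=2}^{2D+1}l^{-\sigma}\Big)\Big)=Z^\sigma D^{O(1)}.$$

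For large $C$ this is less than $T/(2D)$. Hence some $\eta_j$ works for every $i$, and we find it by exhaustive search.

Let $\omega(z)=\prod_i(z-\xi_i)$. For $a\in\mathbb Z^D$ define the integer polynomial

$$R_a(z)=\sum_i a_i\frac{\omega(z)}{z-\xi_i}.$$

Then $R_a(\eta_j)\equiv R_a(\xi_i)=a_i\omega'(\xi_i)\pmod{p_{ij}}$, and $\omega'(\xi_i)$ has no prime factor greater than $D$. So $p_{ij}$ divides $R_a(\eta_j)$ exactly when it divides $a_i$.

For each allowed $i$th row, form the product of the $p_{ij}$ over its nonzero positions, and let $I_i$ be the list of these products. Let $I'_j$ list the integers of modulus at most $DZ^{2D}$ whose pattern of divisibility by $p_{1j},\ldots,p_{Dj}$ is an allowed $j$th column. The formula is satisfiable exactly when

$$\text{there are }a_i\in I_i\text{ such that }R_a(\eta_j)\in I'_j\text{ for all }j. \tag{6}$$

We may assume that the lists are nonempty, since otherwise we can take $Q=1$.

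*A quadratic form.* Let $\nu(z)=\prod_j(z-\eta_j)$. Because the $\xi_i$ and $\eta_j$ interlace, the numbers

$$\mu_i=-\frac{\omega'(\xi_i)}{\nu(\xi_i)},\qquad \mu'_j=\frac1{\omega(\eta_j)\nu'(\eta_j)}$$

are positive. The function $R_a^2/(\omega\nu)$ is $O(z^{-2})$ at infinity, so its residues sum to zero. That is, $\sum_j\mu'_jR_a(\eta_j)^2=\sum_i\mu_ia_i^2$. It follows that, for every $v\in\mathbb R^D$,

$$\sum_j\mu'_j\big(v_j-R_a(\eta_j)\big)^2=\sum_i\mu_ia_i^2+\sum_j\mu'_jv_j^2-2\sum_{i,j}\frac{a_iv_j}{\nu'(\eta_j)(\eta_j-\xi_i)}. \tag{7}$$

*Binary variables.* For a list $c_0<c_1<\cdots$, introduce one binary variable $s_l$ for each increment, and set

$$a=c_0+\sum_ls_l(c_l-c_{l-1}),\qquad \tilde a=c_0^2+\sum_ls_l(c_l^2-c_{l-1}^2).$$

The second sum is the integral of $2x$ over a subset of $[c_0,\infty)$ of length $a-c_0$. Hence $\tilde a-a^2$ is a nonnegative integer. It is zero exactly when the selected increments form an initial segment, and in that case $a$ belongs to the list. Every member of the list arises in this way.

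Define $a_i,\tilde a_i$ from $I_i$ and $v_j,\tilde v_j$ from $I'_j$. Let $Q$ be the right side of (7), with $a_i^2$ and $v_j^2$ replaced by $\tilde a_i$ and $\tilde v_j$. This has the form (5). A variable from $I_i$ has position $\xi_i$ and charge $q_\alpha$ equal to its increment. A variable from $I'_j$ has position $\eta_j$ and charge $q_\beta$ equal to its increment times $-2/\nu'(\eta_j)$. Moreover,

$$Q=\sum_i\mu_i(\tilde a_i-a_i^2)+\sum_j\mu'_j(\tilde v_j-v_j^2)+\sum_j\mu'_j\big(v_j-R_a(\eta_j)\big)^2 .$$

Each weight multiplies a nonnegative integer. So $\min Q=0$ if (6) holds, and otherwise $\min Q$ is at least the smallest weight. All list lengths and magnitudes, and the reciprocals of the weights and charges, are at most $Z^{O(D)}=\exp(O(D\log^2D))$. ∎

**Lemma 14** *Let $Q$ and $K$ be as in Lemma 13. There are $\delta>0$ and $K'$, with $1/\delta$ and $K'$ at most $K^{O(1)}$, and an explicit real sequence $g$ with $|g_t|\le K'e^{-t/K'}$, for which the following holds. If $e_k$ is the infimum of $\|g-h\|^2$ over stable sequences $h$ of order $k$, then*

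$$\Big|\min_{k\le2m}(k+e_k)-2m-8\delta(\min Q-Q_0)\Big|\le\frac\delta K. \tag{8}$$

**Proof:** For $z$ in the upper half plane, define $\lambda(z)=(z-i)/(z+i)$ and the complex sequence

$$\kappa_z(t)=\frac{2\sqrt{\operatorname{Im}z}}{1-iz}\,\lambda(z)^t .$$

Summing a geometric series gives

$$\langle\kappa_z,\kappa_\zeta\rangle=\frac{2i\sqrt{\operatorname{Im}z\,\operatorname{Im}\zeta}}{z-\bar\zeta},\qquad |\langle\kappa_z,\kappa_\zeta\rangle|^2=1-\left|\frac{z-\zeta}{z-\bar\zeta}\right|^2. \tag{9}$$

In particular $\|\kappa_z\|=1$. Also, $\overline{\kappa_z}=\kappa_{-\bar z}$.

Let $\tau'_\alpha=K^8+\tau_\alpha+\alpha K^{-9}$. These positions are at least $K^{-9}$ apart, and using them in (5) changes $Q$ by $O(K^{-4})$. Put

$$z_\alpha=\tau'_\alpha+i\delta q_\alpha^2,\qquad c_\alpha=\operatorname{sgn}(q_\alpha)\sqrt{1+4\delta\phi_\alpha}\times\begin{cases}i&\alpha\in\mathcal R,\\1&\alpha\in\mathcal C.\end{cases}$$

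Add the conjugate modes $z_{m+\alpha}=-\bar z_\alpha$, $c_{m+\alpha}=\bar c_\alpha$. Write $\kappa_\alpha=\kappa_{z_\alpha}$ and define the real sequence

$$g=\sum_{\alpha=1}^{2m}c_\alpha\kappa_\alpha .$$

Below, $O^*$ hides a factor $K^{O(1)}$ that does not depend on $\delta$. We take $\delta=K^{-C}$ for a sufficiently large constant $C$. The decay of $g$ follows from $1-|\lambda(z)|^2=4\operatorname{Im}z/|z+i|^2$.

For $U\subseteq\{1,\ldots,2m\}$, let

$$W(U)=\Big\|\sum_{\alpha\in U}c_\alpha\kappa_\alpha\Big\|^2-|U|.$$

We expand this using (9). Within the first $m$ modes, a diagonal term contributes $4\delta\phi_\alpha$. A pair $\alpha\in\mathcal R$, $\beta\in\mathcal C$ contributes $4\delta q_\alpha q_\beta/(\tau'_\beta-\tau'_\alpha)+O^*(\delta^2)$. A pair of the same type contributes $O^*(\delta^2)$, because its first order term is imaginary. The conjugate modes behave identically. The two halves are at least $K^8$ apart, so their total interaction is $O(\delta K^{-4})$. If $s,s'$ are the indicator vectors of the two halves of $U$, we obtain

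$$\big|W(U)-4\delta\big(Q(s)+Q(s')-2Q_0\big)\big|\le\frac\delta{2K}. \tag{10}$$

Choose $s=s'$ to minimize $Q$. Then $h=\sum_{\alpha\notin U}c_\alpha\kappa_\alpha$ is real and stable, has order $k=2m-|U|$, and satisfies $k+\|g-h\|^2=2m+W(U)$. This gives one direction of (8).

For the other, it suffices by (10) to show that every stable $h$ of order $k\le2m$ satisfies

$$k+\|g-h\|^2\ge2m+W(U)-O^*(\delta^{3/2})\qquad\text{for some }U. \tag{11}$$

If the left side exceeds $\|g\|^2$, we take $U$ to contain all indices. So we may assume that it is at most $\|g\|^2=2m+O^*(\delta)$.

Let $\lambda(\zeta_1),\ldots,\lambda(\zeta_k)$ be the eigenvalues of a stable $k\times k$ realization of $h$. Let $B$ be the finite Blaschke product defined by

$$B(\lambda(z))=\prod_j\frac{z-\zeta_j}{z-\bar\zeta_j},$$

and write $B_\alpha=B(\lambda(z_\alpha))$. The operator $B(S)$ is a contraction on $l_2$. It annihilates $h$ and multiplies $\kappa_\alpha$ by $B_\alpha$. Therefore

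$$\|g-h\|^2\ge\Big\|\sum_\alpha c_\alpha B_\alpha\kappa_\alpha\Big\|^2\ge\sum_\alpha|B_\alpha|^2-O^*(\delta). \tag{12}$$

Put $\gamma_j=\sum_\alpha|\langle\kappa_\alpha,\kappa_{\zeta_j}\rangle|^2$. The Gram matrix of the $\kappa_\alpha$ is within $O^*(\delta)$ of the identity, so $\gamma_j\le1+O^*(\delta)$. By (9), $\sum_\alpha(1-|B_\alpha|^2)\le\sum_j\gamma_j$. Hence (12) gives

$$k+\|g-h\|^2\ge2m+\sum_j(1-\gamma_j)-O^*(\delta).$$

Our assumption now forces $\gamma_j\ge1/2$ for every $j$.

For each $j$, select an $\alpha$ with $|\langle\kappa_\alpha,\kappa_{\zeta_j}\rangle|^2\ge1/(4m)$. Since $\operatorname{Im}\zeta_j\le|z_\alpha-\bar\zeta_j|$, equation (9) implies

$$|z_\alpha-\bar\zeta_j|\le16m\operatorname{Im}z_\alpha=O^*(\delta).$$

Let $U$ be the set of indices that were not selected, so that $k\ge2m-|U|$.

Every $\zeta_j$ has imaginary part $O^*(\delta)$ and is at least $K^{-9}/2$ from each $z_\alpha$ with $\alpha\in U$. For these $\alpha$, the definition of $B$ and (9) give

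$$B_\alpha=1+O^*(\delta),\qquad |B_\alpha|^2=1-O^*(\delta^2).$$

Using (12) and our assumption again, we find that $\sum_{\alpha\notin U}|B_\alpha|^2=O^*(\delta)$.

Now expand the middle expression in (12). The terms with both indices in $U$ sum to $|U|+W(U)+O^*(\delta^2)$. The remaining diagonal terms are nonnegative, and the remaining off-diagonal terms sum to $O^*(\delta^{3/2})$. This proves (11). ∎

**Proof: (of Theorem 12)** By Lemmas 13 and 14, the values $e_0,\ldots,e_{2m}$, known to accuracy $\delta/K$, decide satisfiability. The distance from a sequence to a set is a 1-Lipschitz function of the sequence. We may therefore scale, truncate and round $g$ to obtain a rational $y\in[-1,1]^{n_0}$, with $n_0=K^{O(1)}$, for which accuracy $K^{-O(1)}$ still suffices. The distances from $y$ to the stable sequences of order $k$ are the optimal values of $H_2$ model reduction for $zy(z)$.

We thus decide satisfiability with $K^{O(1)}$ instances, each having $\log L=O(\sqrt\ell\log^2\ell)$. An algorithm with the stated running time would take total time $2^{o(\ell)}$. This proves the first case.

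For the other cases, pad $y$ with zeros to length $n=2N$, where $N$ is a sufficiently large power of $K$. The distance from $y$ to the sequences of order $k$ on this horizon is at most the $H_2$ distance.

Conversely, let $f$ have length $n$ and order $k$, with $\|f-y\|\le\|y\|$. The sequence $\tilde f_t=e^{-t/\sqrt N}f_t$ also has order $k$, and

$$\|\tilde f-y\|\le\|f-y\|+n_0^{3/2}N^{-1/2}.$$

Its last $N$ entries have norm at most $2\|y\|e^{-\sqrt N}\le N^{-5}$. Let $v$ consist of its first $N$ entries. The vectors $(\tilde f_t,\ldots,\tilde f_{t+N-1})$, for $t<N$, lie in a subspace of dimension at most $k$, and each is within $N^{-5}$ of $S^tv$. Lemma 5 gives a stable $h$ of order $k$ with

$$\|h-y\|\le\|f-y\|+(n_0^{3/2}+2)N^{-1/2},$$

where the norm on the left is over the infinite horizon. So the two optimal values agree to the required accuracy, which proves the second case. In the third case the output is the impulse response itself, and $\|f-y\|\le\|y\|$ implies $\|f\|\le G$. The optimal values are therefore the same as in the second case. ∎

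Theorems 8 and 12 leave the exponent of the logarithm between two and three. They concern systems with one input and one output, and Theorem 12 gives no lower bound for $H_\infty$ reduction. The constants in the algorithm are far too large for direct use in practice.
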